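# A Short Proof that List Poisoning Misleads No-Regret Rankers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Wang et al. (2023): their generalized list poisoning attack makes any no-regret ranker put a target item first in $T-o(T)$ rounds, at cost $o(T)$. The proof rests on one observation: the target list is its own only preimage under the attack. The no-regret guarantee must cover the feedback that the ranker actually receives, and we show that the theorem is false if it is required only in position-based models. We also give short proofs of their theorems on CascadeUCB1, BatchRank and TopRank, each with a better bound.

## 1 Introduction

In online learning to rank (OLTR), a ranker repeatedly shows $K$ out of $L$ items and improves its lists from the clicks they receive. Regret guarantees are known in the cascade model (Kveton et al., 2015), in the position-based model (Lagrée et al., 2016), and in families that contain both (Zoghi et al., 2017; Lattimore et al., 2018).

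A ranker that learns from clicks can be steered by anyone who influences them. Wang et al. (2023) introduced two such attacks. The generalized list poisoning attack (`GA`) changes the list that the user sees, and attack-then-quit (`ATQ`) changes the clicks for a short period. Their main result, Theorem 1, says that `GA` succeeds against any no-regret ranker. Its proof reasons about the attractiveness of each item after the attack and forms an auxiliary item set. It then treats success and cost separately, the latter through a minimum regret gap. However, a replaced item has no single attractiveness, because its substitute depends on its position.

In this paper, we treat the attack as a map on whole lists. The reduction to the victim's own guarantee remains that of Wang et al., and goes back to Jun et al. (2018). The modified attractiveness, the auxiliary set and the separate cost argument all disappear. The complete proof is Appendix A, and it uses no lemma.

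The original definition of a no-regret ranker has two readings. We prove the theorem under the reading that the original proof needs, and refute it under the other. The remaining results are independent supplements. In particular, we show that TopRank never creates a cycle, whatever clicks it receives, which removes the click model from the analysis of `ATQ`. Our theorem numbers match the May 2023 arXiv version of Wang et al., to which all our comments refer.

## 2 Preliminaries

### 2.1 Online learning to rank

The item set $\mathcal D$ has $L\ge K$ items with distinct attractiveness scores $\alpha(a)\in[0,1]$. For a set $A$, let $\Pi_K(A)$ be the set of lists of $K$ distinct items of $A$. In each round $t\le T$, the ranker chooses a list $\mathcal R_t$ and observes which positions are clicked. It may know $T$. Asymptotic statements refer to a fixed instance as $T\to\infty$.

### 2.2 Stochastic click models

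A stochastic click model is a function $v$. Given the past and a displayed list $\mathcal R$, position $k$ is clicked with probability $v(\mathcal R,k)$. Write $V(\mathcal R)=\sum_k v(\mathcal R,k)$. A list is optimal if it maximizes $V$, and the regret is $\mathbb E\sum_t(\max V-V(\mathcal R_t))$.

**Position-based model.** Item $a$ at position $k$ is clicked with probability $\chi(k)\alpha(a)$, where $\chi(1)>\dots>\chi(K)>0$.

**Cascade model.** The user reads from the top, clicks each examined item $a$ independently with probability $\alpha(a)$, and leaves after the first click.

**Definition 1 (No-regret ranker).** A ranker is no-regret if it has regret $o(T)$ in each stochastic click model with a unique optimal list. As there are finitely many lists, regret $o(T)$ in such a model is equivalent to choosing that list in $T-o(T)$ rounds in expectation.

This is Definition 2 of Wang et al., including the equivalence, read over their general class of click models. One example is UCB1 (Auer et al., 2002) with lists as arms.

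### 2.3 Threat models

The attacker has a target $\tilde a\in\mathcal D$. Let $N_T(\tilde a)$ count the rounds in which $\mathcal R_t$ starts with $\tilde a$.

**Click poisoning attacks.** The attacker flips click indicators before the ranker sees them. The cost $\mathcal C(T)$ is the number of flips.

**List poisoning attacks.** The attacker adds items $\eta_1,\dots,\eta_{2K-1}$ to the ranker's item set, where
$$\min_{a\in\mathcal D}\alpha(a)>\alpha(\eta_1)>\dots>\alpha(\eta_{2K-1}).$$
It may substitute these items for entries of $\mathcal R_t$. The ranker attributes the resulting clicks to $\mathcal R_t$. The cost $\mathcal C(T)$ is the number of substitutions.

Put $A=\{\tilde a,\eta_1,\dots,\eta_{2K-1}\}$ and $\mathcal T=(\tilde a,\eta_1,\dots,\eta_{K-1})$. Thus $\mathcal T$ lists the $K$ most attractive items of $A$ in order.

**Assumption 1 (Sorting is uniquely optimal).** The list $\mathcal T$ is the unique maximizer of $V$ on $\Pi_K(A)$.

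Every position-based model satisfies this, by the rearrangement inequality.

**Remark 1.** Wang et al. state the sorting assumption for $\mathcal D$, but their proof applies it to $\mathcal T$ and less attractive items, as we do. Assuming it only for the full item set is not enough. Take a position-based model with $K\ge2$ in which $\tilde a$ is not the best item, and reset $v$ to zero on all lists that start with $\tilde a$. The optimal list is unchanged, yet under the attack below UCB1 chooses those lists only $O(\log T)$ times in expectation.

**Definition 2 (Efficient attack).** An attack is efficient if $\mathbb E N_T(\tilde a)=T-o(T)$ and $\mathbb E\,\mathcal C(T)=o(T)$.

Wang et al. also limit the number of returned clicks to what the click model allows. Both attacks meet this condition, since `GA` returns genuine clicks and `ATQ` returns at most one click while it is active.

## 3 Generalized list poisoning attack strategy

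When the ranker chooses $\mathcal R=(r_1,\dots,r_K)$, `GA` displays the list $\phi(\mathcal R)$ given by
$$\phi(\mathcal R)_k=\begin{cases}r_k,& r_k\in\mathcal T,\\ \eta_{K+k-1},& r_k\notin\mathcal T.\end{cases}$$
The ranker therefore faces the stochastic click model $v(\phi(\mathcal R),k)$, which we call the *attacked model*.

**Theorem 1.** *Under Assumption 1, `GA` efficiently attacks any no-regret ranker:*
$$\mathbb E N_T(\tilde a)=T-o(T),\qquad \mathbb E\,\mathcal C(T)=o(T).$$
*It is enough that the ranker has regret $o(T)$ in the attacked model alone.*

**Rankers designed for one click model.** Remark 1 of Wang et al. also calls a ranker no-regret if it has sublinear regret just in position-based models. Under that reading their theorem is false.

**Proposition 1.** *For $K\ge2$, there is a ranker with regret $O(T^{3/4})$ in every position-based model such that, in every such model, `GA` gives $\mathbb EN_T(\tilde a)=o(T)$ and $\mathbb E\,\mathcal C(T)=KT-o(T)$.*

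The reason is that the attacked model is no longer position-based. For later use, define
$$\mu(b)=\alpha(b)\quad(b\in\mathcal T),\qquad \mu(b)=\alpha(\eta_K)\quad(b\notin\mathcal T).$$
The item displayed for $b$ has attractiveness at most $\mu(b)$, with equality if $b\in\mathcal T$.

**Remark 2.** The obstruction vanishes if $\eta_K,\dots,\eta_{2K-1}$ are instead equally attractive and the law of the clicks depends only on the sequence of displayed scores. The attacked model is then the original model with $\mu$ in place of $\alpha$. Theorem 1 thus covers every ranker with sublinear regret in that family, provided its guarantee permits ties outside the top $K$.

The three rankers named in the original remark can be checked individually, without this change. We do so for the position-based model.

**Proposition 2.** *Let $K\ge2$ and let the user follow a position-based model. Then PBM-UCB, BatchRank and TopRank (with $\delta=1/T$) have regret $o(T)$ in the attacked model. Hence `GA` attacks each of them efficiently.*

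In the cascade model, $V$ does not depend on the order of a list, so Assumption 1 fails and a direct argument is needed.

**Theorem 2.** *In the cascade model, `GA` against CascadeUCB1 gives*
$$\mathbb EN_T(\tilde a)\ge T-\sum_{b\ne\tilde a}\left(3+\frac{36\log T}{(\alpha(\tilde a)-\mu(b))^2}\right).$$
*If $\alpha(\tilde a)<1$, then $\mathbb E\,\mathcal C(T)=O(\log T)$.*

This implies the original bound, whose summands are $(3+81\log T)/(\alpha(\tilde a)-\mu(b))^2$. The original cost bound also needs $\alpha(\tilde a)<1$, since it divides by $1-\alpha(\tilde a)$.

## 4 Attack-then-quit strategy

During the first $T_1$ rounds, `ATQ` reports a click on $\tilde a$ whenever it is listed, and no other click. Afterwards it does nothing. Its cost is always at most $KT_1$.

### 4.1 Attack on BatchRank

**Brief explanation of BatchRank.** BatchRank (Zoghi et al., 2017) keeps batches of items, each owning an interval $I$ of positions. Initially one batch has all items and positions. In each round, a batch displays its $|I|$ least-recorded items in uniformly random order, and records the feedback of those with the minimum count.

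Stage $\ell\ge0$ ends when each item has $n_\ell=\lceil16\cdot4^\ell\log T\rceil$ records from that stage. An item with click frequency $\hat c$ then receives the interval
$$\{q:\ n_\ell\,\mathrm{KL}(\hat c\,\|\,q)\le\log T+3\log\log T\},$$
where KL is the Bernoulli divergence. The items are sorted by decreasing lower endpoint. The batch splits after the largest $s<|I|$ for which the $s$-th lower endpoint exceeds all later upper endpoints. The first $s$ items get the first $s$ positions of $I$, and both parts restart at stage $0$.

If there is no such $s$, the batch drops the items whose upper endpoint is below the $|I|$-th lower endpoint, and enters its next stage. (The published pseudocode omits this advance when the batch has exactly $|I|$ items. Only Proposition 2 depends on including it.)

**Theorem 3.** *Let $T\ge3$ and $T_1\ge\lceil L/K\rceil n_0$. Whatever the user does, `ATQ` against BatchRank gives $N_T(\tilde a)\ge T-T_1$ and $\mathcal C(T)\le KT_1$.*

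This covers the original choice $T_1=16L\log T$, up to rounding when $K=1$.

### 4.2 Attack on TopRank

**Brief explanation of TopRank.** TopRank (Lattimore et al., 2018) has a constant $c>1$ and a parameter $\delta\in(0,1)$. Put $\lambda=\log(c/\delta)$. The ranker keeps a directed graph $G_t$ on the items, initially without edges. The items with no outgoing edge form the first block. Deleting them and repeating gives the later blocks. TopRank lists the blocks in order, shuffles each uniformly, and displays the first $K$ items.

Let $C_{ti}$ indicate a reported click on item $i$ in round $t$. Set $U_{tij}=C_{ti}-C_{tj}$ if $i$ and $j$ share a block, and $U_{tij}=0$ otherwise. Let $S_{ij}$ and $N_{ij}$ be the running sums of $U_{tij}$ and $|U_{tij}|$. The edge $j\to i$ is added permanently once
$$N_{ij}>0\quad\text{and}\quad S_{ij}\ge\sqrt{N_{ij}(2\lambda+\log N_{ij})}.\tag{1}$$

**Theorem 4.** *Let $T_1\ge8\lambda L/K$. Whatever the user does, `ATQ` against TopRank gives $N_T(\tilde a)\ge T-T_1$ with probability at least $1-\delta/c$, and $\mathcal C(T)\le KT_1$.*

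The original theorem has failure probability $(1/c+L^2)\delta$ and takes
$$T_1=\frac{4\lambda}{p+(1-\sqrt{1+8p})/4},\qquad p=K/L.$$
Since $\sqrt{1+8p}\ge1+2p$, the denominator is at most $p/2$. Theorem 4 therefore covers this choice, rounded up. For small $p$ the original choice is about $2\lambda/p^2$, so we also save a factor of order $L/K$.

## 5 Related Work

**Online learning to rank.** The rankers studied here are due to Kveton et al. (2015), Lagrée et al. (2016), Zoghi et al. (2017) and Lattimore et al. (2018). Our arguments for UCB rankers use the counting method of Auer et al. (2002). Comparing a listed item with an omitted optimal one follows Kveton et al., and the BatchRank part of Proposition 2 follows the outline of Zoghi et al. Both Lattimore et al. and Wang et al. exclude cycles in TopRank with high probability. Lemma 2 excludes them deterministically.

**Adversarial attack against bandits.** The idea of making the target optimal and then invoking the victim's regret bound appears in the oracle attack of Jun et al. (2018, Proposition 1). See also Liu and Shroff (2019) and, for reinforcement learning, Rakhsha et al. (2020). Liu and Lai (2020) studied attacks that replace actions. For OLTR, Zuo et al. (2023) and Chattopadhyay et al. (2025) analyze other attacks that alter clicks. Both `GA` and `ATQ` are due to Wang et al., as is the idea of isolating the target in its own batch or block.

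## 6 Conclusion

`GA` succeeds because it fixes the target list and sends every other list to a worse one. This proves the theorem for all rankers whose guarantee covers the attacked model, and a guarantee in position-based models alone is not enough. A natural next question is whether another list poisoning attack, using the same $2K-1$ items, defeats every ranker with that weaker guarantee.

## Appendix A. Proof of Theorem 1

The substitutes $\eta_K,\dots,\eta_{2K-1}$ are distinct and lie outside $\mathcal T$. Hence $\phi(\mathcal R)\in\Pi_K(A)$ for every list $\mathcal R$, and
$$\phi(\mathcal R)=\mathcal T\iff\mathcal R=\mathcal T.$$
By Assumption 1, $\mathcal T$ is therefore the unique maximizer of $V\circ\phi$, that is, the unique optimal list of the attacked model. So $M=\#\{t\le T:\mathcal R_t\ne\mathcal T\}$ has expectation $o(T)$. When $\mathcal R_t=\mathcal T$, the target is first and nothing is replaced. Thus $N_T(\tilde a)\ge T-M$ and $\mathcal C(T)\le KM$. ∎

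## Appendix B. Proof of Proposition 1

When the user follows a position-based model, the ranker sees a click on item $b$ at position $k$ with some probability $p(b,k)$. Without an attack, $p(b,k)=\chi(k)\alpha(b)$. Under `GA`,
$$p(b,k)=\begin{cases}\chi(k)\alpha(b),&b\in\mathcal T,\\ \chi(k)\alpha(\eta_{K+k-1}),&b\notin\mathcal T.\end{cases}\tag{2}$$

Our ranker first plays every list $\lceil\sqrt T\rceil$ times and computes the click frequencies $\hat p(b,k)$. With $\varepsilon=T^{-1/8}$, it tests whether
$$|\hat p(a,1)\hat p(b,2)-\hat p(a,2)\hat p(b,1)|\le4\varepsilon\quad\text{for all }a,b.$$
If so, it commits to the $K$ items with the largest $\hat p(\cdot,1)$, in decreasing order. Otherwise it commits to the $K$ items with the smallest $\hat p(\cdot,1)$.

By Chebyshev's inequality, all frequencies are within $\varepsilon$ of their means with probability $1-O(T^{-1/4})$. On this event, each tested determinant is within $4\varepsilon$ of its true value.

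Without an attack, all true determinants vanish. The test passes, and for large $T$ the chosen list is optimal. The regret is thus $O(T^{3/4})$.

Under `GA`, the true determinant for $a=\tilde a$ and $b\notin\mathcal T$ is
$$\chi(1)\chi(2)\,\alpha(\tilde a)\,\big(\alpha(\eta_{K+1})-\alpha(\eta_K)\big)\ne0,$$
so the test fails for large $T$. The $L+K-1$ items outside $\mathcal T$ have strictly smaller $p(\cdot,1)$ than those in $\mathcal T$. For large $T$ the ranker therefore commits to a list disjoint from $\mathcal T$. This list omits $\tilde a$ and costs the attacker $K$ per round. ∎

## Appendix C. Proof of Proposition 2

From here on we use the following standard inequalities.

**Lemma 1.** *(a) (Azuma–Hoeffding) If $X_i\in\{0,1\}$ has conditional mean $p_i$ given the past, then each of the events $\pm\sum_{i\le n}(X_i-p_i)\ge r$, for $r\ge0$, has probability at most $e^{-2r^2/n}$.*

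*(b) (Chernoff) The mean $\hat c$ of $n$ independent Bernoulli$(q)$ variables satisfies $P(n\,\mathrm{KL}(\hat c\|q)>x)\le2e^{-x}$ and $P(\hat c\le q/2)\le e^{-nq/8}$.*

Part (a) applies to the successive observations of one item, because whether and where it is observed is settled before its click is drawn.

Let $g>0$ be the least gap between consecutive terms of $\alpha(\tilde a),\alpha(\eta_1),\dots,\alpha(\eta_K)$. By (2), $p(b,k)\le\chi(k)\mu(b)$, with equality for $b\in\mathcal T$.

**PBM-UCB.** Suppose that before round $t$, item $b$ has $n_b$ displays and $s_b$ clicks. Let $w_b\ge n_b\chi(K)$ be the sum of $\chi$ over those displays. For a parameter $\epsilon>0$, the ranker sorts the items by
$$\mathrm{UCB}(b)=\frac{s_b+r_b}{w_b},\qquad r_b=\sqrt{n_b(1+\epsilon)\log(t)/2},$$
with $\mathrm{UCB}(b)=\infty$ if $n_b=0$. Apply Lemma 1(a) with a union bound over the items and over $n_b\le t$. Outside an event of probability $O(t^{-\epsilon})$, we have $\mathrm{UCB}(a)\ge\mu(a)$ for all $a\in\mathcal T$, and $\mathrm{UCB}(b)\le\mu(b)+2r_b/w_b$ whenever $n_b>0$.

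If $\mathcal R_t\ne\mathcal T$, the first position where they differ holds some $b$ in place of some $a\in\mathcal T$. Then $\mu(b)\le\mu(a)-g$ and $\mathrm{UCB}(b)\ge\mathrm{UCB}(a)$. Outside the exceptional event this forces $n_b=O(\log T)$, and the round increases $n_b$. So the expected number of rounds with $\mathcal R_t\ne\mathcal T$ is $O(\log T+\sum_{t\le T}t^{-\epsilon})=o(T)$.

**BatchRank.** In a batch with positions $I$, the records of $b$ are independent Bernoulli variables with mean $m(b)=|I|^{-1}\sum_{k\in I}p(b,k)$. These means decrease by at least $g\chi(K)$ at each step along $\mathcal T$, and again from its last entry to any item outside $\mathcal T$. Only $O(\log T)$ intervals are ever computed. By Lemma 1(b), they all contain their means with probability $1-O(\log T/T)$.

On this event, splits and eliminations respect the order of the means. By induction, the $|I|$ best items of each batch are the entries of $\mathcal T$ at the positions $I$. By Pinsker's inequality $\mathrm{KL}(x\|y)\ge2(x-y)^2$, intervals in stage $\ell$ have length at most $2^{-\ell}$. Once $2^{1-\ell}<g\chi(K)$, a batch with $|I|\ge2$ splits, and a batch with $|I|=1$ keeps only its best item. There are at most $K-1$ splits, so $\mathcal R_t=\mathcal T$ after $O(\log T)$ rounds.

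**TopRank.** We use the following special case of Lattimore et al. (2018, Theorem 1). Suppose that the click probabilities have the form $q(b,k)$ and that the items have distinct scores $\beta(b)\in(0,1]$. Suppose also that sorting by $\beta$ is optimal, and that $q(b,k)/\beta(b)$ is nondecreasing in $\beta(b)$ for each $k$. Then TopRank with $\delta=1/T$ has regret $O(\sqrt{T\log T})$, with a constant depending only on the numbers of items and positions.

To break ties, erase each click on $b\notin\mathcal T$ independently with probability $\varepsilon_b$, for distinct $\varepsilon_b\in(0,1)$. Put $\varepsilon_b=0$ on $\mathcal T$. Take $q(b,k)=(1-\varepsilon_b)p(b,k)$ and $\beta(b)=(1-\varepsilon_b)\mu(b)$. The sorted list is $\mathcal T$, which remains optimal by Appendix A. The ratio $q/\beta$ equals $\chi(k)$ on $\mathcal T$ and has a common value at most $\chi(k)$ elsewhere. So the regret bound applies, and it persists as all $\varepsilon_b\to0$ with $T$ fixed. ∎

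## Appendix D. Proof of Theorem 2

We use CascadeUCB1 with the index of Wang et al. Each item starts with one observation, also taken under the attack, and gains one whenever it is examined. In round $t$ the items are sorted by
$$\mathrm{UCB}_t(b)=\hat\alpha_n(b)+\rho_{t,n},\qquad\rho_{t,n}=3\sqrt{\log(t-1)/n}.$$
Here $n\le t$ is the current number of observations of $b$, and $\hat\alpha_n(b)$ is their mean. The first list may be arbitrary.

Fix $a\in\mathcal T$ and $b$ with $\Delta=\mu(a)-\mu(b)>0$. Both assertions follow from the bound
$$\mathbb E\,\#\{t\le T:\ b\text{ is examined and }\mathrm{UCB}_t(b)\ge\mathrm{UCB}_t(a)\}\le3+\frac{36\log T}{\Delta^2}.\tag{3}$$

To prove it, call round $t$ exceptional if $t\le2$, or if for some $n\le t$ we have $\hat\alpha_n(a)\le\mu(a)-\rho_{t,n}$ or $\hat\alpha_n(b)\ge\mu(b)+\rho_{t,n}$. Observations of $a$ have conditional mean $\mu(a)$, and those of $b$ have conditional mean at most $\mu(b)$. By Lemma 1(a), the expected number of exceptional rounds is at most
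$$2+\sum_{t\ge3}2t(t-1)^{-18}<3.$$
In any other round counted in (3), the current count $n$ of $b$ satisfies $\mu(a)<\mu(b)+2\rho_{t,n}$, so $n<36\log T/\Delta^2$. Each such round increases $n$, which proves (3).

The first item of a list is always examined and has the largest index. Summing (3) with $a=\tilde a$ over $b\ne\tilde a$ therefore gives the bound on $\mathbb EN_T(\tilde a)$.

Each unit of cost comes from a listed item $b\notin\mathcal T$. Some $a\in\mathcal T$ is then unlisted, so $\mathrm{UCB}_t(b)\ge\mathrm{UCB}_t(a)$. Given the past and the list, $b$ is examined with probability at least $(1-\alpha(\tilde a))^{K-1}$. Summing (3) over $a\in\mathcal T$ and $b\notin\mathcal T$ gives $(1-\alpha(\tilde a))^{K-1}\,\mathbb E\,\mathcal C(T)=O(\log T)$. ∎

## Appendix E. Proof of Theorem 3

Recording every item once takes $\lceil L/K\rceil$ rounds, so the first stage ends by round $T_1$. At that time $\tilde a$ has click frequency $1$ and all other items have frequency $0$. We have
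$$n_0\,\mathrm{KL}(1\|\tfrac12)=n_0\,\mathrm{KL}(0\|\tfrac12)=n_0\log2>4\log T\ge\log T+3\log\log T.$$
So the interval of $\tilde a$ lies above $1/2$, while every other interval contains $0$ and lies below $1/2$. If $K\ge2$, the only valid split is $s=1$. If $K=1$, all other items are dropped. In both cases $\tilde a$ alone owns position $1$ from then on. ∎

## Appendix F. Proof of Theorem 4

**Lemma 2.** *For every sequence of clicks, the graphs $G_t$ of TopRank are acyclic.*

*Proof.* The empty graph $G_1$ is acyclic. If $G_t$ is acyclic, each of its edges leads to a strictly earlier block. An edge $j\to i$ can first satisfy (1) in round $t$ only if $U_{tij}=1$. Indeed, the value $0$ changes nothing. The value $-1$ lowers $S_{ij}$ and raises the threshold, or makes $S_{ij}$ negative if $N_{ij}$ was $0$.

Every new edge therefore leads from an unclicked item to a clicked item of the same block. Order the items by block, with clicked items first within each block. All edges of $G_{t+1}$ point backwards in this order, so $G_{t+1}$ is acyclic. ∎

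*Proof of Theorem 4.* By Lemma 2, the blocks are always well defined. Consider the attack rounds up to the creation of the first edge, and let $n$ count the displays of $\tilde a$ so far. For all $j\ne\tilde a$ we have $S_{\tilde aj}=N_{\tilde aj}=n$ and $S_{j\tilde a}=-n$. All pairs not involving $\tilde a$ have $N_{ij}=0$.

By (1), the first edges are thus all the edges $j\to\tilde a$, created together as soon as $n\ge1$ and $n\ge2\lambda+\log n$. Since $\log n\le n/2$, it suffices that $n\ge4\lambda$. The first block then becomes $\{\tilde a\}$. An item alone in its block gains no new edge, so $\tilde a$ stays first forever.

While the graph is empty, $\tilde a$ is displayed independently in each round with probability $K/L$. Extend these trials to $T_1$ independent trials, and let $X$ count the successes. Then $\mathbb EX\ge8\lambda$. If no edge has appeared by the end of round $T_1$, then $X<4\lambda$. By Lemma 1(b),
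$$P(X<4\lambda)\le P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}\le e^{-\lambda}=\delta/c.\qquad∎$$
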